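# A Stability Criterion for Extremal Problems with Equality Constraints in Terms of λ-Truncations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study finite-dimensional minimization problems with a continuous constraint $F(x)=\sigma$ and a perturbed right-hand side. Solutions are known to be stable when a $\lambda$-truncation $P$ of $F$ is regular in some direction. We replace regularity by a homotopy condition on $P$ that is necessary and sufficient for stability to hold for all continuous mappings with this truncation. For truncations with rational coefficients, the condition is algorithmically decidable. If, in addition, the objective has a weighted homogeneous principal part that is positive at the nontrivial zeros of $P$, we find the exact order of displacement of a strict solution and sharp bounds for the optimal value. For an arbitrary real analytic constraint, we prove that stability under all continuous flat perturbations implies stability under all continuous perturbations of some finite order.

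*Keywords*: extremal problems with constraints, solution stability, $\lambda$-truncation, essential value, finite determinacy

## 1. INTRODUCTION

Consider the family of problems

$$f(x,\sigma)\to\min,\qquad F(x)=\sigma,\qquad x\in U, \tag{1}$$

where $U\subset\mathbb R^n$ is a closed ball and $\sigma\in\mathbb R^m$ is a parameter. When $F$ has a surjective derivative at a solution, the dependence of the solution on $\sigma$ is well understood [1]. At an abnormal point, higher-order terms of $F$ must be taken into account [2].

Arutyunov, Zhukovskiy, and Tsarkov [3, Theorems 1 and 2] proved that solutions of (1) are stable if $F$ has a $\lambda$-truncation $P$ that is *regular in a direction* $h$, that is, $P(h)=0$ and $\operatorname{im}P'(h)=\mathbb R^m$. Their proof rests on Arutyunov's inverse function theorem [4]. Further sufficient conditions for solvability in terms of $\lambda$-truncations, which also cover some degenerate truncations, were found in [5, 6]. Open mapping theorems based on homogeneous approximations go back at least to Grasse [7] and Sussmann [8]. Recently Roubal [9] obtained anisotropic inverse estimates with little-$o$ remainders, assuming a regular zero of a graded Taylor model.

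These results give sufficient conditions. Here we determine exactly which truncations guarantee stability. The condition is the following.

> **(E)** For every $y\ne0$ there is a compact set $K\subset\mathbb R^n\setminus P^{-1}(y)$ such that the mapping $P-y:K\to\mathbb R^m\setminus\{0\}$ is not homotopic to a constant.

After the preparatory Sections 2 and 3, we show in Section 4 that (E) is necessary and sufficient for stability for all continuous $F$ with truncation $P$ (Theorem 1). It is strictly weaker than regularity in a direction. Section 5 gives exact rates under a positivity assumption on the objective (Theorem 2). Section 6 gives a criterion for continuous perturbations of an arbitrary analytic mapping, for which no $\lambda$-truncation need satisfy (E) (Theorem 3). Section 7 shows that both criteria are decidable for polynomials with rational coefficients (Theorem 4).

The rescaling argument behind the sufficiency of (E) is the one used in [4, 7–9]. The connection between stable values and extensions of mappings into spheres is classical [10, Chapter VI]; Franek and Krčál [11] gave it a quantitative and algorithmic form. Hölder estimates for a single open semialgebraic mapping are studied in [12], whereas Theorem 3 concerns a whole class of nonsmooth perturbations.

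Necessity is proved in the class used in [3], that of continuous mappings. We do not claim it for the smaller classes of smooth or analytic mappings.

## 2. PRELIMINARIES

We place the reference point and the reference parameter at zero, and assume that $0\in\operatorname{int}U$. The norm is Euclidean, and $B_r$ is the closed ball of radius $r$ centered at zero. The mapping $F:\mathbb R^n\to\mathbb R^m$ is continuous, and $F(0)=0$.

As in [3], the functions $f(\cdot,\sigma)$ are continuous on $U$ and converge uniformly to $f(\cdot,0)$ as $\sigma\to0$. Denote by $v(\sigma)$ the optimal value in (1), and by $X_0$ the set of solutions for $\sigma=0$. *Approximate solutions* are feasible points $x(\sigma)$ with $f(x(\sigma),\sigma)\le v(\sigma)+\psi(\sigma)$, where $\psi(\sigma)\to0$ as $\sigma\to0$.

**Definition 1.** The mapping $F$ has the *stability property* if $F(U)$ is a neighborhood of zero and, for every $f$ with $0\in X_0$, all approximate solutions satisfy $\operatorname{dist}(x(\sigma),X_0)\to0$ as $\sigma\to0$.

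The mapping $F$ is *unstable* if $F(U)$ is a neighborhood of zero but, for $f=\|x\|^2$, the exact solutions of (1) do not converge to the strict solution $0$.

The stability property contains the conclusions of both Theorem 1 and Theorem 2 of [3]. We call $F$ *open at zero* if $F(B_r)$ is a neighborhood of zero for every $r>0$. A mapping $\Delta$ is *flat* if $\Delta(x)=O(\|x\|^k)$ as $x\to0$ for every $k$; differentiability is not required.

Part (a) of the next lemma is a case of [3, Lemma 2].

**Lemma 1.** *(a) If $F$ is open at zero, then it has the stability property.*

*(b) If a continuous mapping $G$ with $G(0)=0$ is not open at zero, then it coincides near zero with an unstable mapping.*

**Proof of Lemma 1.** (a) By openness, there are feasible points $\varphi(\sigma)\to0$. Let $\sigma^j\to0$ and $x(\sigma^j)\to x^*$. Then $F(x^*)=0$ and
$$f(x^*,0)=\lim f(x(\sigma^j),\sigma^j)\le\lim\big(f(\varphi(\sigma^j),\sigma^j)+\psi(\sigma^j)\big)=f(0,0).$$
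Hence $x^*\in X_0$, and the assertion follows from the compactness of $U$.

(b) Choose $B_r\subset\operatorname{int}U$ and points $y^j\to0$ outside $G(B_r)$. Take a segment in $U\setminus B_r$ and a Peano mapping of it onto the unit ball of $\mathbb R^m$. By the Tietze theorem, there is a continuous $F$ equal to this mapping on the segment and to $G$ on $B_r$. Then $F(U)$ is a neighborhood of zero, while every feasible point for $\sigma=y^j$ has norm greater than $r$. ∎

## 3. ESSENTIAL AND STABLE VALUES

Let $Q:\mathbb R^n\to\mathbb R^m$ be continuous, and let $M\subset\mathbb R^n$.

**Definition 2.** For $\delta>0$, a point $y$ is *$\delta$-essential* for $Q$ on $M$ if there is a nonempty compact $K\subset M$ such that $\|Q-y\|\ge\delta$ on $K$ and $Q-y:K\to\mathbb R^m\setminus\{0\}$ is not homotopic to a constant. It is *essential* if it is $\delta$-essential for some $\delta$.

For compact $M$, the point $y$ is a *stable value* of $Q$ on $M$ if all continuous mappings $M\to\mathbb R^m$ uniformly close enough to $Q$ take the value $y$.

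Being $\delta$-essential is preserved when $M$ is enlarged or $\delta$ is decreased. For compact $M$, it suffices to test the set
$$A=\{x\in M:\ \|Q(x)-y\|\ge\delta\}.$$

The next lemma is a version, for convex domains, of the extension criterion in [10, Chapter VI] and [11, Lemma 3.3].

**Lemma 2.** *(a) Let $M$ be compact and convex, and let $y$ be $\delta$-essential on $M$. Then every continuous $G:M\to\mathbb R^m$ with $\|G-Q\|<\delta$ on $M$ takes the value $y$.*

*(b) If $M$ is compact and $y$ is not essential on $M$, then $y$ is not a stable value on $M$.*

*(c) If all points of a compact set $Y$ are essential on $M$, then there are $\delta>0$ and a compact $M'\subset M$ such that all points of $Y$ are $\delta$-essential on $M'$.*

**Proof of Lemma 2.** (a) If $G$ omits $y$, then $G-y:M\to\mathbb R^m\setminus\{0\}$ is null-homotopic, because $M$ is contractible. On $K$, the linear homotopy between $G-y$ and $Q-y$ has no zeros. This contradicts the choice of $K$.

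(b) Fix $\delta>0$. The mapping $(Q-y)/\|Q-y\|:A\to S^{m-1}$ is null-homotopic. By Borsuk's homotopy extension theorem [10, Chapter VI], a null-homotopic mapping from a closed subset of a compact metric space into a sphere extends to the whole space. Let $u:M\to S^{m-1}$ be an extension, and put
$$G=y+\max\{\delta,\|Q-y\|\}\,u.$$
Then $G$ omits $y$, and $\|G-Q\|\le2\delta$. The number $\delta$ was arbitrary.

(c) Suppose that $K$ shows $y$ to be $\delta$-essential. By a linear homotopy, the same $K$ shows every $y'$ with $\|y'-y\|\le\delta/2$ to be $\delta/2$-essential. It remains to take a finite subcover of $Y$. ∎

The necessity proofs require one perturbation that removes infinitely many values at once and is flat at zero.

**Lemma 3.** *Let $Q(0)=0$, $y^j\ne0$, and $y^j\to0$. Suppose that $y^j$ is not a stable value of $Q$ on a compact set $M_j$. Then there is a continuous $G:\mathbb R^n\to\mathbb R^m$ such that $G-Q$ is flat and $y^j\notin G(M_j)$ for infinitely many $j$.*

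**Proof of Lemma 3.** Put $s_j=\|y^j\|$ and pass to a subsequence with $s_{j+1}\le s_j/2$. The closed sets
$$V_j=\{x:\ \|Q(x)-y^j\|\le s_j/4\}$$
are pairwise disjoint and do not contain zero. Choose $d_j>0$ with $\|x\|\ge d_j$ on $V_j$.

By the assumption and the Tietze theorem, there are continuous $g_j:\mathbb R^n\to\mathbb R^m$ such that
$$\|g_j\|\le\min\{s_j/16,\ e^{-1/d_j}\},\qquad Q+g_j\ne y^j\ \text{ on }M_j.$$
Let $\chi_j:\mathbb R^n\to[0,1]$ be continuous, vanish outside $V_j$, and equal $1$ where $\|Q-y^j\|\le s_j/8$. Put
$$G=Q+\sum_j\chi_jg_j.$$
The series converges uniformly, and at most one term is nonzero at each point. Thus $G$ is continuous, $G(0)=0$, and $\|G(x)-Q(x)\|\le e^{-1/\|x\|}$ for $x\ne0$.

Let $x\in M_j$. There are three cases.

- If $x$ lies in no $V_q$, then $G(x)=Q(x)\ne y^j$.
- If $x\in V_q$ with $q\ne j$, then $\frac{11}{16}s_q\le\|G(x)\|\le\frac{21}{16}s_q$, so $\|G(x)\|\ne s_j$.
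- If $x\in V_j$, then either $G(x)=Q(x)+g_j(x)$, or $\|Q(x)-y^j\|>s_j/8>\|G(x)-Q(x)\|$.

In every case $G(x)\ne y^j$. ∎

## 4. λ-TRUNCATIONS AND THE STABILITY CRITERION

Fix positive weights $\lambda=(\lambda_1,\dots,\lambda_n)$. Let $P=(P_1,\dots,P_m)$, where $P_i$ is a nonzero polynomial all of whose monomials $x^z$ satisfy $\langle\lambda,z\rangle=\alpha_i>0$.

Following [3, 4], we call $P$ a *$\lambda$-truncation* of $F$ at zero if, near zero, each $|F_i-P_i|$ is bounded by a constant times a finite sum of products $\prod_l|x_l|^{d_l}$ with $d_l\ge0$ and $\langle\lambda,d\rangle>\alpha_i$. In particular, this holds if $F-P$ is flat.

For $t>0$ put
$$D_tx=(t^{\lambda_l}x_l)_{l},\qquad T_ty=(t^{\alpha_i}y_i)_{i},\qquad \rho(x)=\max_l|x_l|^{1/\lambda_l},\qquad \tau(y)=\max_i|y_i|^{1/\alpha_i}.$$
Then $P(D_tx)=T_tP(x)$, and the sets $\Pi_c=\{x:\rho(x)\le c\}$ are convex boxes. A mapping with $\lambda$-truncation $P$ satisfies
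$$F_i(x)-P_i(x)=o\big(\rho(x)^{\alpha_i}\big)\quad\text{as }x\to0,\qquad i=1,\dots,m. \tag{2}$$
Condition (2) implies that
$$F^t:=T_t^{-1}\circ F\circ D_t\to P\quad\text{as }t\downarrow0,\ \text{uniformly on bounded sets.} \tag{3}$$

Condition (E) says that every $y\ne0$ is essential for $P$ on $\mathbb R^n$. Since $P(D_tx)-T_ty=T_t(P(x)-y)$, the set of essential values of $P$ on $\mathbb R^n$ is invariant under all $T_t$.

**Theorem 1.** *The following statements are equivalent.*

*(a) The mapping $P$ satisfies* (E).

*(b) There is $C>0$ such that, for every continuous $F$ satisfying* (2) *and all sufficiently small $\sigma$, the equation $F(x)=\sigma$ has a solution $\varphi(\sigma)$ with*
$$\rho(\varphi(\sigma))\le C\tau(\sigma). \tag{4}$$

*(c) Every continuous $F$ with $\lambda$-truncation $P$ at zero has the stability property.*

*Moreover, if* (E) *fails, then there is an unstable continuous mapping $F$ for which $F-P$ is flat.*

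**Proof of Theorem 1.** Assume (a). By Lemma 2(c), there are $C,\delta>0$ such that every $y$ with $\tau(y)=1$ is $\delta$-essential for $P$ on $\Pi_C$. Let $F$ satisfy (2). For small $\sigma\ne0$, put $t=\tau(\sigma)$ and $y=T_t^{-1}\sigma$, so that $\tau(y)=1$.

By (3), $\|F^t-P\|<\delta$ on $\Pi_C$ once $t$ is small. Lemma 2(a) then gives $\xi\in\Pi_C$ with $F^t(\xi)=y$. The point $\varphi(\sigma)=D_t\xi$ solves $F(x)=\sigma$ and satisfies (4). With $\varphi(0)=0$, this proves (b).

Estimate (4) implies that $F$ is open at zero. Hence (b) implies (c) by Lemma 1(a).

Finally, suppose that some $y\ne0$ is not essential on $\mathbb R^n$. Then neither are the points $y^j=T_{1/j}y$, which tend to zero. By Lemma 2(b), they are not stable values of $P$ on $B_1$. Lemma 3 gives a mapping $G$ such that $G-P$ is flat and $G$ is not open at zero. Lemma 1(b) gives an unstable $F$ with $F-P$ flat. This proves the last assertion, and also that (c) implies (a). ∎

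Thus every hypothesis on $P$ that guarantees stability for all continuous mappings with truncation $P$ implies (E). We now compare (E) with simpler conditions.

*Remark 1.* Let $P(h)=y$ and $\operatorname{im}P'(h)=\mathbb R^m$. Choose an $m$-dimensional subspace on which $P'(h)$ is bijective. Let $K$ be a small sphere centered at $h$ in the parallel plane through $h$. On $K$, the mapping $P-y$ is linearly homotopic to $x\mapsto P'(h)(x-h)$, which is not null-homotopic. Hence $y$ is essential on every ball centered at $h$.

If zero is essential, then so are all nearby values, by the proof of Lemma 2(c). By invariance under $T_t$, all values are then essential. Consequently, each of the following conditions implies (E):

1. Zero is essential for $P$. This includes regularity in a direction, so Theorem 1 contains Theorems 1 and 2 of [3]. It also includes nonzero Brouwer degree on an $m$-dimensional subspace.
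2. Every $y\ne0$ has a preimage at which $P'$ is surjective.

The next example shows that (E) can hold when both conditions fail, and that surjectivity of $P$ is not enough.

*Example 1.* Let $n=m=2$ and $\lambda=(1,1)$, and identify the target with $\mathbb C$. The function $w=x_1^2+\mathrm ix_2^2$ maps $\mathbb R^2$ onto the closed first quadrant.

Take $P=w^5$. Every $y\ne0$ is the fifth power of a point of the open quadrant, so it has a regular preimage. Hence (E) holds. However, $P$ has a continuous logarithm on $\mathbb R^2\setminus\{0\}$, so zero is not essential. In particular, the equation $P(x)=0$ can be made unsolvable on a ball by an arbitrarily small continuous perturbation.

Next, take $\widetilde P=(\operatorname{Re}w^5,(\operatorname{Im}w^5)^3)$. The vectors $\widetilde P-(y_1,y_2^3)$ and $P-(y_1,y_2)$ have the same coordinate signs, so they are linearly homotopic without zeros off the common fiber. Therefore $\widetilde P$ satisfies (E), and zero is not essential for it. The values $(y_1,0)$ have no regular preimage.

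No other choice of weights brings $\widetilde P$ within the scope of [3]. Indeed, its truncations have no linear terms, so $h=0$ is not a regular direction. At a nonzero zero $h$ of a truncation, Euler's identity puts $(\lambda_1h_1,\lambda_2h_2)$ in the kernel of the square Jacobian matrix.

Finally, take $P=w^4$. This mapping is surjective and open at zero. It is the truncation of
$$F=\big(w+(1+\mathrm i)\|x\|^4\big)^4.$$
For $x\ne0$, the base of this power lies in the open quadrant, so $F$ takes no positive real value. By Theorem 1, (E) fails.

## 5. SENSITIVITY OF SOLUTIONS

Suppose that
$$f(x,F(x))=f(0,0)+p(x)+o\big(\rho(x)^\gamma\big)\quad\text{as }x\to0, \tag{5}$$
where $\gamma>0$, the function $p$ is continuous, and
$$p(D_tx)=t^\gamma p(x),\qquad p(x)>0\ \text{ whenever }P(x)=0,\ x\ne0. \tag{6}$$
Subtracting $\langle\mu,\sigma\rangle$ from $f$ does not change the solutions. Thus $p$ may be the principal part of a Lagrange function, and (6) plays the role of a second-order sufficient condition.

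For $y\ne0$ define
$$w_-(y)=\inf\{p(x):\ P(x)=y\},$$
$$w_+(y)=\inf\Big\{\max_Mp:\ M\text{ is compact and }y\text{ is a stable value of }P\text{ on }M\Big\}.$$
Under (E), we have $w_-\le w_+<+\infty$. Comparison with a rescaled problem is a standard method of sensitivity theory [1, 2]. Without regularity, it leads to two limiting values in place of one.

**Theorem 2.** *Assume* (E), (2), (5), (6), *and $X_0=\{0\}$. Let $x(\sigma)$ be exact solutions of* (1).

*(a) There are $c_1,c_2>0$ such that $c_1\tau(\sigma)\le\rho(x(\sigma))\le c_2\tau(\sigma)$ for all small $\sigma$.*

*(b) If $\sigma^j=T_{t_j}y^j$, where $t_j\downarrow0$ and $y^j\to y\ne0$, then*
$$w_-(y)\le\liminf_j\frac{v(\sigma^j)-v(0)}{t_j^\gamma}\le\limsup_j\frac{v(\sigma^j)-v(0)}{t_j^\gamma}\le w_+(y). \tag{7}$$

*(c) If $y$ is a regular value of $P$, which is true for almost all $y$, then $w_-(y)=w_+(y)$. In this case all limit points of $D_{t_j}^{-1}x(\sigma^j)$ minimize $p$ on $P^{-1}(y)$.*

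*(d) For each $y\ne0$, each of the two bounds in* (7) *is the limit for some continuous $F$ with $F-P$ flat and some sequence $t_j\downarrow0$. Here $f=p$, $y^j=y$, and $U$ is sufficiently small.*

**Proof of Theorem 2.** (a) The lower bound follows from $F_i(x)=O(\rho(x)^{\alpha_i})$, since $x(\sigma)\to0$ by Theorem 1(b) and Lemma 1(a).

By (4) and (5), $v(\sigma)-v(0)\le C'\tau(\sigma)^\gamma$ for some $C'$. Suppose that the upper bound fails. Then there are $\sigma^j\to0$ such that $s_j=\rho(x(\sigma^j))$ satisfies $\tau(\sigma^j)/s_j\to0$. We may assume that $D_{s_j}^{-1}x(\sigma^j)\to\xi$, where $\rho(\xi)=1$. By (3), $P(\xi)=\lim T_{s_j}^{-1}\sigma^j=0$. By (5),
$$p(\xi)=\lim s_j^{-\gamma}\big(v(\sigma^j)-v(0)\big)\le0,$$
which contradicts (6).

(b) By (a), the points $\xi^j=D_{t_j}^{-1}x(\sigma^j)$ are bounded. By (3), their limit points lie in $P^{-1}(y)$. By (5), the quotient in (7) equals $p(\xi^j)+o(1)$. This proves the lower bound.

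Now let $y$ be a stable value of $P$ on a compact set $M$. The mappings $F^{t_j}-y^j+y$ converge to $P$ uniformly on $M$. Hence, for large $j$, there is $\eta^j\in M$ with $F^{t_j}(\eta^j)=y^j$. The point $D_{t_j}\eta^j$ is feasible for $\sigma^j$, so the quotient is at most $\max_Mp+o(1)$.

(c) By Remark 1 and Lemma 2(a), a regular value $y$ is stable on arbitrarily small balls around each of its preimages. Hence $w_+(y)\le w_-(y)$. By (b), $p(\xi^j)\to w_-(y)$, which gives the assertion about limit points. Almost all values are regular by Sard's theorem.

(d) Let $f=p$, and let $F$ satisfy (2). The rescaling used in (a) shows that $p(x)>0$ for all small $x\ne0$ with $F(x)=0$. Thus $X_0=\{0\}$ if $U$ is small.

For $F=P$, every $\xi\in P^{-1}(y)$ gives the feasible points $D_{t_j}\xi$ for large $j$. The quotient therefore tends to $w_-(y)$.

For the other bound, put $t_j=1/j$ and
$$M_j=\{x\in\Pi_j:\ p(x)\le w_+(y)-1/j\}.$$
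By the definition of $w_+$, the value $y$ is not stable on $M_j$. Hence $T_{t_j}y$ is not stable on $D_{t_j}M_j$. Take $F$ from Lemma 3 and pass to the subsequence given there. Then $\xi^j\notin M_j$, while $\xi^j\in\Pi_j$ for large $j$ by (a). So the quotient, which equals $p(\xi^j)$, exceeds $w_+(y)-1/j$. By (b), it tends to $w_+(y)$. ∎

*Example 2.* The two bounds can differ. Take $P=w^5$ from Example 1, $p=x_2^2$, and $y=1$. The preimage $(1,0)$ gives $w_-(1)=0$. The preimages with $w=e^{2\pi\mathrm i/5}$ are regular, so $w_+(1)\le\sin(2\pi/5)$. As $\varepsilon\downarrow0$, all solutions of $P(x)=1-\mathrm i\varepsilon$ approach these regular preimages. Hence $w_+(1)=\sin(2\pi/5)$.

## 6. CONSTRAINTS CLOSE TO ANALYTIC ONES

We now drop homogeneity. Let $Q:\mathbb R^n\to\mathbb R^m$ be continuous and real analytic in a neighborhood of $B_{r_0}$, with $Q(0)=0$. Put
$$r(y)=\inf\big(\{r\in(0,r_0]:\ y\text{ is essential for }Q\text{ on }B_r\}\cup\{r_0\}\big),\qquad \omega(s)=\sup_{\|y\|=s}r(y).$$

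"Definable" will mean globally subanalytic. We use three facts about this class [13, 14].

1. It contains the graph of $Q|_{B_{r_0}}$ and is closed under first-order definitions.
2. A positive definable function on $(0,s_0)$ equals $cs^\beta(1+o(1))$ as $s\downarrow0$, with $c>0$ and $\beta\in\mathbb Q$.
3. (Hardt's theorem.) Given a definable family of sets and finitely many definable subfamilies, the parameter set splits into finitely many definable parts. Over each part, the family is definably homeomorphic to a product, compatibly with the subfamilies.

**Lemma 4.** *The set*
$$W=\{(y,r,\delta):\ 0<r\le r_0,\ \delta>0,\ y\text{ is }\delta\text{-essential for }Q\text{ on }B_r\}$$
*is definable.*

**Proof of Lemma 4.** Apply Hardt's theorem to the family
$$A(y,r,\delta)=\{x\in B_r:\ \|Q(x)-y\|\ge\delta\}$$
and the subfamilies on which $Q_i(x)-y_i$ is positive or negative. For two parameters in the same part, we obtain a homeomorphism $h:A(y,r,\delta)\to A(y',r',\delta')$ such that $Q(x)-y$ and $Q(h(x))-y'$ have the same coordinate signs.

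These two mappings are therefore linearly homotopic in $\mathbb R^m\setminus\{0\}$. So $Q-y$ is null-homotopic on the first set exactly when $Q-y'$ is null-homotopic on the second. Hence $W$ is a union of parts. ∎

**Theorem 3.** *Exactly one of the following alternatives holds.*

*(A) We have $\omega(s)=cs^\beta(1+o(1))$ as $s\downarrow0$, with $c>0$ and rational $\beta\in(0,1]$. There is an integer $k$ such that every continuous $F$ with $F-Q=O(\|x\|^k)$ has the stability property and satisfies*
$$\operatorname{dist}\big(0,F^{-1}(\sigma)\big)\le(c+o(1))\|\sigma\|^\beta\quad\text{as }\sigma\to0. \tag{8}$$
*For some continuous $F$ with $F-Q$ flat, equality holds in* (8) *along a sequence $\sigma^j\to0$, $\sigma^j\ne0$.*

*(B) We have $\liminf_{s\downarrow0}\omega(s)>0$. There is an unstable continuous $F$ with $F-Q$ flat.*

**Proof of Theorem 3.** By Lemma 4, the function $\omega$ is definable. Let $L>0$ be a Lipschitz constant of $Q$ on $B_{r_0}$. Essential values are attained, by Lemma 2(a), so
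$$\min\{r_0,s/L\}\le\omega(s)\le r_0.$$
Therefore $\omega(s)=cs^\beta(1+o(1))$ with $c>0$ and rational $\beta\in[0,1]$.

Suppose that $\beta>0$, and put $r_s=(1+s)\omega(s)$. For small $s$ we have $r_s<r_0$, and every $y$ with $\|y\|=s$ is essential on $B_{r_s}$. By Lemma 2(c), the definable function
$$\delta(s)=\sup\{\delta\in(0,1]:\ (y,r_s,\delta)\in W\ \text{ whenever }\|y\|=s\}$$
is positive. Hence there is a positive integer $b$ such that $\delta(s)>s^b$ for small $s$.

Choose $k$ with $k\beta>b$. If $F-Q=O(\|x\|^k)$, then for small $s$
$$\max_{B_{r_s}}\|F-Q\|=O(s^{k\beta})<s^b.$$
By Lemma 2(a), $F(B_{r_s})$ contains the sphere of radius $s$. This proves (8), and Lemma 1(a) gives the stability property.

Now let $\beta$ be arbitrary. For $j\ge2$, choose $y^j$ with
$$\|y^j\|=1/j,\qquad r(y^j)>R_j:=(1-1/j)\,\omega(1/j).$$
Then $y^j$ is not essential on $B_{R_j}$. By Lemmas 2(b) and 3, there is a continuous $G$ such that $G-Q$ is flat and $y^j\notin G(B_{R_j})$ for infinitely many $j$.

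If $\beta>0$, this gives equality in (8) for $G$ along a subsequence of $y^j$. If $\beta=0$, then $R_j\to c>0$. In that case $G$ is not open at zero, and Lemma 1(b) gives (B). ∎

In particular, if all continuous flat perturbations of $Q$ have the stability property, then a finite Taylor polynomial of $Q$ already guarantees it, together with a Hölder estimate for the feasible set.

*Example 3.* Let $m=1$ and $Q=(x_1^2-x_2^3)^2-x_2^8$. The $\lambda$-truncations of $Q$ are $x_1^4$, $x_2^6$, and $(x_1^2-x_2^3)^2$. All of them are nonnegative, so none satisfies (E).

For $m=1$, a value is essential on $B_r$ exactly when it lies strictly between the minimum and the maximum of $Q$ on $B_r$. Here the maximum is at least $r^4$. The minimum is $-r^8(1+o(1))$, as one sees along the curve $x_1^2=x_2^3$. Thus (A) holds with $c=1$ and $\beta=1/8$.

## 7. ALGORITHMIC VERIFICATION

Robust solvability of equations on general polyhedra is undecidable [11, Theorem 1.3]. Our domains are convex, so the question concerns null-homotopy and not general extension. This allows us to use a theorem of Filakovský and Vokřínek [15, Theorem A]: it is decidable whether two simplicial mappings of finite simplicial sets with a simply connected target are pointed homotopic.

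**Theorem 4.** *There is an algorithm that, given a polynomial mapping $Q:\mathbb R^n\to\mathbb R^m$ with rational coefficients and $Q(0)=0$, does the following.*

*(a) It decides whether every $y\ne0$ is essential for $Q$ on $\mathbb R^n$. For $Q=P$, it thus decides the statements of Theorem 1.*

*(b) It decides which alternative of Theorem 3 holds, with $r_0=1$. In case (A), it finds $\beta$ and an admissible $k$.*

**Proof of Theorem 4.** We compute a first-order formula for $W$, now allowing all $r>0$. Write $\pi=(y,r,\delta)$.

*Step 1: finitely many models.* Apply the semialgebraic triviality and triangulation theorems [16, Chapter 9] over the field of real algebraic numbers, and transfer the result to $\mathbb R$. We obtain a finite partition of the parameter set and, for each part $\Lambda$, the following data:

- a finite simplicial complex $L$, possibly empty;
- a label in $\{-1,0,1\}^m$ for each open simplex of $L$;
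- a semialgebraic family of homeomorphisms $h_\pi:|L|\to A(\pi)$, $\pi\in\Lambda$, such that the sign vector of $Q(h_\pi(z))-y$ is the label of the open simplex containing $z$.

The parts and the families can be described by formulas with integer coefficients. The assertion that given finite data have all these properties is a first-order sentence over the reals, so it is decidable by Tarski's theorem. An enumeration of all possible data therefore finds valid data in finite time.

*Step 2: a simplicial mapping.* Fix a part $\Lambda$. If $L$ is empty, then $\Lambda$ does not meet $W$. Otherwise, all labels are nonzero. Send the barycenter of each simplex to $\varepsilon e_i$, where $i$ is the first nonzero position of its label and $\varepsilon$ is the sign in that position.

By continuity, every nonzero entry in the label of a face persists in the label of each simplex containing that face. Hence the vertices of a barycentric simplex are never sent to antipodal points. We obtain a simplicial mapping $g$ from the barycentric subdivision of $L$ to the boundary of the cross-polytope. For the same reason,
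$$\langle g(z),\,Q(h_\pi(z))-y\rangle>0\qquad\text{for all }z\in|L|,\ \pi\in\Lambda.$$
So $g$ is linearly homotopic to $Q\circ h_\pi-y$ in $\mathbb R^m\setminus\{0\}$. Thus $\Lambda\subset W$ if $g$ is not null-homotopic, and $\Lambda\cap W=\varnothing$ otherwise.

*Step 3: deciding null-homotopy.* For $m=1$, check whether $g$ is constant. For $m=2$, check whether its winding numbers vanish on a basis of cycles of the one-dimensional skeleton. For $m\ge3$, apply [15] to each connected component; since the target is simply connected, free and pointed null-homotopy agree. This yields a formula for $W$.

*Step 4: quantifier elimination.* The condition in (a) is the sentence
$$\forall y\ne0\ \ \exists r,\delta:\quad (y,r,\delta)\in W.$$
The functions $\omega(s)$ and $\delta(s)$ from Section 6 also have explicit first-order definitions. Hence we can decide whether $\omega(s)\to0$. If it does, we try rational numbers $\beta$ until $\omega(s)/s^\beta$ has a finite positive limit, and integers $b$ until $\delta(s)>s^b$ for all small $s$. Both searches terminate by the proof of Theorem 3, and any integer $k>b/\beta$ is admissible. ∎

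We make no claim about the running time of this algorithm.
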